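\documentclass[a4paper,11pt]{article}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\dS}{\mathsf{S}}
\newcommand{\dC}{\mathsf{C}}
\newcommand{\dR}{\mathsf{R}}
\newcommand{\dV}{\mathsf{V}}

\title{Every Polynomial-Time Computable Real $c\ge 1$\\
Is the Randomized Competitive Ratio\\ of a Finite Metrical Service System}
\author{Claude}
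\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A competitive ratio approximation scheme computes the best possible competitive ratio of a fixed
finite online problem to any precision. We ask which numbers these ratios can be. We consider
metrical service systems, given by a finite integer metric and a prescribed finite family of
request sets, and randomized algorithms against an oblivious adversary.

We show that a real $c\ge1$ is exactly the optimal ratio of such a system whenever it can be
computed to $m$ bits in time $2^{O(m^\gamma)}$ for some $\gamma<1/2$, or in space $O(m^\gamma)$ for
some $\gamma<1$. This includes $\pi$, $e/(e-1)$ and every algebraic number $c\ge1$. Conversely, the
ratio of each fixed system can be computed to $m$ bits in time $2^{O(m)}$. Hence, up to polynomial
padding, the digit sequences of these ratios are precisely the sequences computable in exponential
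time. Moreover, there is a fixed system for which, unconditionally, no approximation scheme runs in
time polynomial in $\log(1/\varepsilon)$. The construction uses the choice of the request family
and does not cover the $k$-server problem with unrestricted requests.
\end{abstract}

\section{Introduction}
In a metrical service system, an online algorithm controls a token in a metric space. Each request
is a set of points from a prescribed family. The algorithm has to move the token into the set and
pays the distance traveled. The $k$-server problem of Manasse et al.~\cite{MMS90} on $k+1$ points
is an example: the token is the uncovered point and the requests are the complements of single
points. Service systems are in turn special metrical task systems~\cite{BLS92} with a prescribed set
of tasks. Prescribing the tasks is how a concrete finite online problem is expressed in this
framework~\cite{BI97,BR19,GSU26}.

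The worst-case behavior of these problems is by now well understood. For the $k$-server problem,
recent preprints establish the deterministic ratio $k$~\cite{CKZ26} and the randomized ratio
$O(\log^2k)$~\cite{OAI26}, which matches the lower bound of Bubeck et al.~\cite{BCR23}. Much less is
known about the exact randomized ratio of a given system. For paging it is the harmonic number
$H_k$~\cite{FKLMSY91,MS91}. For two servers on the triangle with side lengths $3,4,5$ it is
$1652/1069$, and on isosceles integer triangles one finds rational values that tend to
$e/(e-1)$~\cite{KMMO94}. Lund and Reingold~\cite{LR94} developed linear programs to determine such
values. For later computer searches, see~\cite{PPRSST21,LCB24}.

G\"unther et al.~\cite{GMMW13} proposed to compute optimal ratios instead of deriving them by hand.
A \emph{competitive ratio approximation scheme} takes $\varepsilon>0$ and returns a number within
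$\varepsilon$ of the optimal ratio, together with an online algorithm that achieves this number.
M\"omke~\cite{Mom13} gave such a scheme for randomized algorithms for the $k$-server problem in a
fixed finite metric, and extended it to a class of finite problems that includes task systems. His
scheme resets the computation periodically and solves a linear program over all request sequences
of one period.

This leaves open what kind of number is being approximated. For deterministic algorithms, a finite
integer system is a game on finitely many work functions~\cite{CL92}. The ratio is therefore
rational and can be found exactly, although optimal play is PSPACE-hard when the system is part of
the input~\cite{BI97}. In view of the examples above, one may hope that in the randomized case, too,
a large enough linear program gives the exact answer, or at least that the ratio of a fixed system
is algebraic or has easily computed digits. We show that all of this fails. Apart from a bound on
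the computation time, there is no restriction on the ratio at all.

\subsection{Overview of Results and Techniques}
Call a real number \emph{admissible} if it can be computed to $m$ bits in time $2^{O(m^\gamma)}$ for
some $\gamma<1/2$, or in space $O(m^\gamma)$ for some $\gamma<1$. Our main result,
Theorem~\ref{thm:main}, is that every admissible $c\ge1$ is the randomized competitive ratio of a
finite service system with integer distances. Theorem~\ref{thm:scheme} is a converse: each fixed
finite task system with integer costs has an approximation scheme that runs in time polynomial in
$1/\varepsilon$, that is, in time $2^{O(m)}$ for $m$ bits. The two theorems characterize the digit
sequences of ratios up to polynomial padding (Corollary~\ref{cor:digits}). They also show that
approximation schemes for a fixed system can need time exponential in a power of
$\log(1/\varepsilon)$ (Corollary~\ref{cor:lower}).

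The main difficulty is that the ratio has to be met exactly. The adversary may issue any request at
any time, and the algorithm may leave any configuration at bounded cost. Neither of them can be
forced to take part in a computation, and the smallest profit from a deviation would change the
ratio.

We work with a repeated game in which a player bets on the next two letters of a sequence chosen by
the adversary (Section~\ref{sec:prelim}). In Section~\ref{sec:value} we control the value of this
game in four steps. First, the digits of the target number get interactive proofs with a small
verifier. Second, the adversary runs infinitely many of these proofs in an interleaved fashion, and
is paid for each proof so that its average income is the target number, up to a rational shift.
Third, we replace the payment rule, which inspects arbitrarily long windows, by random audits that
need only a constant number of linearly updated real registers. Fourth, the registers become the
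player's bets. In Section~\ref{sec:service} we turn the game into a service system.
Section~\ref{sec:alg} contains the approximation scheme, which uses standard tools, and
Section~\ref{sec:general} discusses the scope of the results.

Several ingredients are borrowed. Games with a lag of two moves are classical, and one of them has
the irrational value $(3-\sqrt5)/2$~\cite{Dub57,Kar57}. The form of our main theorem, and the idea
of giving infinitely many computations geometrically decreasing shares of a sequence, follow the
characterization of the entropies of multidimensional subshifts of finite type by Hochman and
Meyerovitch~\cite{HM10}. Interactive proofs of the kind we need are due to Fortnow and
Lund~\cite{FL93}. Testing an equality by a square that a linear automaton computes is a technique
from probabilistic automata~\cite{Ber74}. We encode stacks in a free group as Kambites~\cite{Kam09}
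does.

\section{Preliminaries}\label{sec:prelim}
A \emph{task system} consists of a finite metric $(V,d)$ with integer distances, an initial point,
and a finite set of tasks $\tau\colon V\to\N\cup\{\infty\}$, each of which is finite somewhere. An
algorithm at $s$ serves $\tau$ by moving to a point $z$ at cost $d(s,z)+\tau(z)$. In a
\emph{service system} all tasks have values in $\{0,\infty\}$, and we identify a task with the set
on which it vanishes. We may allow rational distances, since they can be scaled to integers.

A randomized online algorithm is $c$-competitive if, for some constant $\alpha$, its expected cost
on every fixed request sequence is at most $c\cdot\opt+\alpha$. Here $\opt$ is the optimal offline
cost. The \emph{ratio} of a system is the infimum of all $c\ge1$ for which such an algorithm exists.
We write $[\,\cdot\,]$ for the indicator of a condition.

\begin{definition}[Admissible]
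A real $\theta$ is \emph{computable} in a given time or space bound if a deterministic Turing
machine within that bound, given $m$, prints in binary an integer $\theta_m$ with
$|2^m\theta-\theta_m|\le1$. The output tape is write-only and does not count as space. We call
$\theta$ \emph{admissible} if it is computable in time $2^{O(m^\gamma)}$ for some $\gamma<1/2$ or in
space $O(m^\gamma)$ for some $\gamma<1$.
\end{definition}

We may assume that $\gamma$ is positive and rational. Multiplication by a power of two preserves
admissibility.

\begin{definition}[Lag game]
A \emph{lag game} consists of a finite set $U$ of letters, a finite set $X$ of bets, and a cost
function $f\colon X\times U\times U\to\Q$. The player chooses the bet $x_t$ knowing only
$u_1,\dots,u_{t-1}$, and pays $f(x_t,u_t,u_{t+1})$. The \emph{value} of the game is
\[
\val=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T
\E\min_{x\in X}\E\bigl(f(x,u_t,u_{t+1})\mid u_1,\dots,u_{t-1}\bigr),
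\]
where the supremum is over all random sequences $u_1,u_2,\dots$ of letters.
\end{definition}

\begin{lemma}\label{lem:strategy}
If $|f|\le K$, then the player has a randomized strategy such that for every $T$ and every word
$u_1\dots u_{T+1}$, the first $T$ bets cost at most $T\cdot\val+2K$ in expectation.
\end{lemma}
\begin{proof}
Consider a distribution on words $u_1\dots u_{T+1}$ in which $T$ is random but bounded. Let $B$ be
the least expected cost of a deterministic strategy, and let $a=(B-K)/(\E T+1)$. Concatenate
independent samples, which we call blocks. Given the earlier blocks, any strategy pays at least $B$
in expectation for the pairs inside the next block. It pays at least $-K$ for the pair that connects
this block to the following one. By optional stopping, the first $n$ bets cost at least $an-O(1)$ in
expectation. Thus $\val\ge a$, and so $B\le\val\cdot\E T+2K$.

By the minimax theorem, one randomized strategy satisfies the claim for all words up to any given
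length. Its expected cost depends only on the distribution of the bet after each prefix. A pointwise
limit of these distributions along a subsequence satisfies the claim for all words.
\end{proof}

\section{Controlling the Value of a Game}\label{sec:value}
Fix an admissible $\theta$. We construct a lag game whose value differs from $\theta$ by a rational
number. It will be important that the costs of this game are bounded independently of $\theta$.

\subsection{Verifying Digits}
Choose an integer $q\ge4$ such that $1-3/q$ exceeds $2\gamma$ if $\theta$ is given by a time bound,
and exceeds $\gamma$ if it is given by a space bound. For $j,m\ge1$ let
\[
M_j=2^{qj},\qquad \Pi_j=2^{-M_j/2},\qquad
e_m=\theta_m-2\theta_{m-1}+4-[\,m=M_j/2\text{ for some }j\,].
\]
Since $|\theta_m-2\theta_{m-1}|\le3$, the \emph{digit} $e_m$ lies in $\{0,\dots,7\}$. It is
determined by $m$ and the residues of $\theta_m$ and $\theta_{m-1}$ modulo $8$, so it can be
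computed within the same bound as $\theta$. By telescoping,
\begin{equation}\label{eq:digits}
\sum_{m\ge1}e_m2^{-m}+\sum_{j\ge1}\Pi_j=\theta-\theta_0+4 .
\end{equation}

A \emph{verifier} is a Turing machine that tosses fair coins and reads bits from a prover. The
prover sees all coins tossed so far. The next lemma is essentially contained in~\cite{FL93}. We give
the proof, in the layer-by-layer form of~\cite{GKR15}, to make the use of space explicit.

\begin{lemma}\label{lem:verifier}
There is a verifier that on input $(m,i)$, $0\le i\le7$, always halts and uses space
$O(m^{1-3/q})$. If $e_m>i$, some prover makes it accept with probability one. Otherwise it accepts
with probability at most $1/2$ for every prover.
\end{lemma}
\begin{proof}
The condition $e_m>i$ is the value of a gate in a circuit with layers $0,\dots,D$ of $2^s$ gates
each. Layer $0$ consists of constants, every other gate is the NAND of two gates of the previous
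layer, and the circuit can be generated in space $O(s+\log D)$. For a time bound, the computation
tableau gives $s,\log D=O(m^\gamma)$. For a space bound, repeated squaring of the configuration
graph gives $s=O(m^\gamma)$ and $D=O(m^{2\gamma})$~\cite{Bor77}. In both cases
$s\log(sD)=O(m^{1-3/q})$.

Take a field $\mathbb F$ of characteristic two with $10sD\le|\mathbb F|<20sD$. Let $F_l$ and $W_l$
be the multilinear extensions of the gate values and of the wiring predicate of layer $l$. Then
\[
F_l(z)=\sum_{u,v\in\{0,1\}^s}W_l(z,u,v)\bigl(1-F_{l-1}(u)F_{l-1}(v)\bigr).
\]
The sum-check protocol~\cite{LFKN92} reduces a claim about $F_l(z)$ to a claim about the summand at
a random pair $u,v\in\mathbb F^s$. It uses $2s$ rounds with polynomials of degree two. The prover
then sends the restriction of $F_{l-1}$ to the line through $u$ and $v$, a polynomial of degree at
most $s$. The verifier checks the claim against this polynomial and continues with a random point
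of the line. It evaluates $W_l$, and finally $F_0$, by direct summation.

An honest prover keeps a true claim true. A false claim becomes true with probability at most
$5s/|\mathbb F|$ per layer. Each message is stored in full before the next coins are tossed, and
the verifier holds $O(s)$ field elements at any time.
\end{proof}

\subsection{Running All Proofs at Once}
Let $\Omega=\{\dS,\dC,\dR,\dV\}\times\{0,1\}$. We call the two components the \emph{die} and the
\emph{coin}. The die is not used before Section~\ref{sec:audit}. A \emph{source} consists of a
filtration $(\cF_t)_{t\ge0}$ and adapted sequences $\omega_t\in\Omega$ and
$z_t\in\Sigma=\{0,\dots,7\}$, $t\ge1$. The three bits of $z_t$ are the coin of $\omega_t$, a
\emph{clock} bit and a \emph{data} bit. We put $z_t=0$ for $t\le0$.

Let $\delta_t$ be the total variation distance between the distribution of $\omega_t$ given
$\cF_{t-1}$ and the uniform distribution. The source is \emph{fair} if all $\delta_t$ vanish. In
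the following, $O(1)$ denotes a term that is bounded independently of $T$ and of the source.

Given a partial function $N\colon\Sigma^*\to\N$ and an integer $n_0$, the \emph{window reward} at
time $t$ is
\[
\varphi_t=\sum_{n\ge n_0}2^{-N(z_{t-n+1}\dots z_t)},
\]
where undefined terms are omitted.

\begin{lemma}\label{lem:levels}
There is a partial function $N$ with the following properties. A multitape Turing machine decides
in time $n\log^{O(1)}n$ whether $N$ is defined on a word $w$ of length $n$ and, if so, computes
$N(w)$, which is at least $n^{1+1/q}$. For infinitely many $n_0$, the window reward is at most one
and there is a number $g$ with $g-\theta\in\Q$ such that
\begin{enumerate}
\item[(a)] every source satisfies
$\E\sum_{t\le T}\varphi_t\le gT+\E\sum_{t\le T}\delta_t+O(1)$;
\item[(b)] some fair source, in which $z_t$ is a function of $\omega_1,\dots,\omega_t$, satisfies
$\E\sum_{t\le T}\varphi_t\ge gT-O(1)$.
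\end{enumerate}
\end{lemma}
\begin{proof}
For each sufficiently large $j$ we define a \emph{level} that accounts for the digits $e_m$ with
$M_j\le m<M_{j+1}$. Let
\[
s_j=2^{(q-2)j},\qquad P_j=2^{j+2}s_j=4M_j^{1-1/q},\qquad E_j=2^{s_j}P_j .
\]

\emph{The process of a level.} Consider the following one-tape machine. It draws
$m\in\{0,\dots,M_{j+1}-1\}$ and $i\in\{0,\dots,7\}$ uniformly, and halts with score $0$ if $m<M_j$.
Otherwise the prover may pass, which gives score $1$, or claim that $e_m>i$. A claim is checked by
the verifier and gives score $2$ if it is accepted and $0$ if it is rejected. For given
$m\ge M_j$ and $i$, the best expected score is exactly $1+[e_m>i]$.

The machine keeps $m$ on its tape and uses space $O(2^{(q-3)j})=o(s_j)$. Its configurations can
therefore be written as strings $C\in\{0,1\}^{s_j}$, and it halts in fewer than $2^{s_j}$ steps.
Let $C_0$ be the initial configuration. Let $\mathrm{next}(C,b,a)$ be the configuration after one
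step with coin $b$ and prover bit $a$, either of which the machine may ignore. Halting
configurations and malformed strings are left unchanged.

We let this machine make one step every $P_j$ time units and restart it every $E_j$ time units.
Formally, a \emph{state} is a tuple $\sigma=(\tau,k,C,b)$ with $0\le\tau<P_j$, $0\le k<2^{s_j}$,
$C\in\{0,1\}^{s_j}$ and $b\in\{0,1\}$. Its set $\Succ(\sigma,b')$ of successors under the coin $b'$
consists of
\[
\begin{array}{ll}
(1,k,C,b') & \text{if }\tau=0,\\
(\tau+1,k,C,b) & \text{if }0<\tau<P_j-1,\\
(0,k+1,\mathrm{next}(C,b,a),0)\text{ for }a\in\{0,1\} & \text{if }\tau=P_j-1,\ k<2^{s_j}-1,\\
(0,0,C_0,0) & \text{if }\tau=P_j-1,\ k=2^{s_j}-1 .
\end{array}
\]
If $\sigma$ is of the last kind and $C$ is a halting configuration with $M_j\le m<M_{j+1}$, its
\emph{prize} $\rho(\sigma)$ is the score times $8M_{j+1}E_j2^{-m}$. All other prizes are zero. Every
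nonzero prize is a power of two and is at most $2^{-M_j+o(M_j)}\le\Pi_j/2$.

Let $\Phi(\sigma)$ be the largest expected prize that can be collected from $\sigma$ up to the next
restart when the coins are fair. Then $\Phi(0,0,C_0,0)=E_jg_j$, where
\[
g_j=\sum_{M_j\le m<M_{j+1}}(8+e_m)2^{-m}.
\]
Put $h(\sigma)=\Phi(\sigma)-g_j(E_j-kP_j-\tau)$. Both terms lie in $[0,\Pi_j/2]$, so
$|h|\le\Pi_j/2$. Since $h(0,0,C_0,0)=0$, backward induction shows that every state, reachable or
not, satisfies
\begin{equation}\label{eq:bellman}
\rho(\sigma)+\frac12\sum_{b'\in\{0,1\}}\ \max_{\sigma'\in\Succ(\sigma,b')}h(\sigma')
=h(\sigma)+g_j .
\end{equation}

\emph{The honest source.} Let $\nu(t)$ be the exponent of the largest power of two that divides
$t$. The honest source is fair, and its clock bit is $\nu(t)\bmod2$. Each level starts in
$(0,0,C_0,0)$ at time $0$ and always moves to a successor that maximizes $h$, with fixed
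tie-breaking. Level $j$ owns the data bits at the times $t$ with $\nu(t)=j$. A \emph{round}
$(lP_j,(l+1)P_j]$ contains $2s_j$ of these times, all of them later than $lP_j+1$. The level uses
them to write the pair $(k,C)$ that it will have at the end of the round. This pair is known from
time $lP_j+1$ on.

For $t\ge2P_j$, the state at time $t$ can be recovered from the last $2P_j$ letters. Indeed, any
four consecutive clock bits contain a one, and ones occur only at even times. This reveals the
parity of $t$. The complemented clock bits at the even times form the clock sequence again. By
induction, $2^{l+1}$ clock bits reveal $t\bmod2^l$. In particular we obtain $\tau=t\bmod P_j$. The
pair $(k,C)$ is written in the round that ends at time $t-\tau$. If $\tau>0$, then $b$ is the coin
at time $t-\tau+1$.

We apply this decoding procedure to arbitrary words of length $2P_j$, and let it return a fixed
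state whenever it fails. For an arbitrary source, let $\sigma_t$ be the state decoded from
$z_{t-2P_j+1}\dots z_t$.

\emph{The reward.} Step $t$ is \emph{legal} for level $j$ if
$\sigma_t\in\Succ(\sigma_{t-1},b_t)$, where $b_t$ is the coin at time $t$. The level pays
$\Pi_j+\rho(\sigma_{t-1})$ for a legal step and nothing otherwise. Both summands are determined by
the last $2P_j+1$ letters. We define $N$ on words of length $2P_j+1$ so that $2^{-N}$ is the first
summand, and on words of length $2P_j+2$ so that $2^{-N}$ is the second. It is undefined where the
amount paid is zero, and on all other lengths.

Decoding, checking one step of a machine and computing the exponent take quasi-linear time.
Moreover, $N(w)\ge M_j/2\ge|w|^{1+1/q}$ for large $j$. For any large $j_0$ we let $n_0=2P_{j_0}+1$.
Then $\varphi_t$ is the total payment of the levels $j\ge j_0$, and it is at most one. Let
$g=\sum_{j\ge j_0}(\Pi_j+g_j)$. By \eqref{eq:digits}, $g-\theta$ is rational.

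Let $\varphi_t^j$ be the payment of level $j$. Whether or not step $t$ is legal,
\[
\varphi^j_t+h(\sigma_t)\le\Pi_j+\rho(\sigma_{t-1})+\max_{\sigma'\in\Succ(\sigma_{t-1},b_t)}h(\sigma'),
\]
because any two values of $h$ differ by at most $\Pi_j$. For the same reason, \eqref{eq:bellman}
gives
\[
\E\bigl(\varphi^j_t+h(\sigma_t)\mid\cF_{t-1}\bigr)\le\Pi_j+g_j+h(\sigma_{t-1})+\Pi_j\delta_t .
\]
Summing over $t$ and $j$ proves (a). For the honest source we have equality whenever $t>2P_j$. Its
total loss is thus $O(\sum_jP_j\Pi_j)=O(1)$, which proves (b).
\end{proof}

\subsection{Audits}\label{sec:audit}
The window reward looks arbitrarily far into the past and is defined by a Turing machine. We now
obtain the same average from a linear system of constant dimension.

\begin{definition}[Register system]
A \emph{register system} of size $R$ consists of a finite alphabet $U$, rational $R\times R$
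matrices $A(u,u')$, and vectors $B(u,u'),\ell(u)\in\Q^R$. We require $\|A(u,u')\|_1\le1/2$ for the
operator norm induced by the $1$-norm, $\|B(u,u')\|_1\le R$, and $\|\ell(u)\|_\infty\le R$. On a
sequence of letters, with $u_0$ fixed and $v_0=0$, it computes
\[
v_t=A(u_{t-1},u_t)v_{t-1}+B(u_{t-1},u_t),\qquad \pay_t=\ell(u_t)\cdot v_t .
\]
\end{definition}

Our letters $u_t$ will have components $\omega_t$ and $z_t$. Thus every random sequence of letters
that is adapted to a filtration is a source.

\begin{lemma}\label{lem:audit}
There is an absolute constant $R$ such that for every admissible $\theta$ there are a register
system of size $R$ and a number $g$ with $g-\theta\in\Q$ for which
\begin{enumerate}
\item[(a)] every adapted sequence of letters satisfies
$\E\sum_{t\le T}\pay_t\le gT+2\E\sum_{t\le T}\delta_t+O(1)$;
\item[(b)] some fair sequence of letters satisfies $\E\sum_{t\le T}\pay_t\ge gT-O(1)$.
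\end{enumerate}
\end{lemma}
\begin{proof}
An audit happens when the die shows a pattern $\dS\dC^n\dR\dR\dots$ (start, copy, run). The
adversary first copies the $n$ letters that precede the start and then presents a computation of $N$
on this window. The window is written before the adversary learns that it will be audited.

Let $p\ge5$ be an absolute constant that we fix below, and let $\mu=2^{2-p}$. Take $N$ from
Lemma~\ref{lem:levels} and write $N(w)=pL(w)+r(w)+2$ with $0\le r(w)<p$. Then
\begin{equation}\label{eq:weight}
4^{-L(w)-1}\mu^{L(w)}2^{-r(w)}=2^{-N(w)} .
\end{equation}

\emph{The stack machine.} Two tapes simulate a multitape machine with logarithmic
slowdown~\cite{HS66}, and two stacks simulate a tape. Hence there is a deterministic machine with
four stacks over $\Gamma=\Sigma\cup\{\bot\}$ that works as follows. Initially each stack holds the
bottom marker $\bot$, and the first stack also holds $w$, with its first letter on top. If
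$|w|\ge n_0$ and $N(w)$ is defined, the machine prints $L(w)$ in binary, empties its stacks, and
enters an accepting state that records $r(w)$. This takes $|w|\log^{O(1)}|w|$ steps. Otherwise it
does not accept. The test $|w|\ge n_0$ is done by the finite control during an initial scan, so the
time bound does not depend on $n_0$.

We view the control as a directed graph. A vertex either pushes a symbol on a specified stack,
prints a bit, or pops a specified stack. In the last case it has one outgoing edge for each symbol.
Each accepting state has a \emph{halting edge} to a sink.

\emph{Checking a stack.} We use the free group on $\Gamma\cup\{\#\}$. A push of $a$ is recorded as
$a\#$ and a pop of $a$ as $a^{-1}\#$, in a separate word for each stack. At each vertex that pops a
stack we add a loop that records $\#^{-1}$ for this stack. At each accepting state we add such a
loop for every stack, and an idle loop. We claim that a sequence of operations on an initially empty
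stack is legal and leaves the stack empty if and only if the loops can be used so that the recorded
word is the identity.

If the sequence is legal, we cancel all trailing symbols $\#$ before each pop and at the end. This
uses one loop per operation in total. Conversely, suppose that the word is the identity. Its letters
then have a non-crossing perfect matching into inverse pairs. It suffices to show that each letter
$a^{-1}$, $a\in\Gamma$, is matched to an earlier letter. Otherwise take an innermost pair
$a^{-1}\dots a$. The letter $\#$ that directly follows $a^{-1}$ is matched to a letter $\#^{-1}$
inside the pair. This letter belongs to a block of letters $\#^{-1}$ that is directly followed by
some $b^{-1}$, $b\in\Gamma$, still inside the pair. By the choice of the pair, $b^{-1}$ is matched
to an earlier $b$. This $b$ lies after our $\#$ and before the block. So the pairs $(\#,\#^{-1})$
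and $(b,b^{-1})$ cross, a contradiction.

We fix an embedding of the free group into $\mathrm{SL}_2(\mathbb Z)$ and represent the four words
by matrices $H_1,\dots,H_4$.

\emph{The payments.} A letter consists of $\omega$, $z$, a \emph{copy symbol} $\hat z\in\Sigma$, and
an edge of the graph. The past is summarized by the number
\[
y_t=\sum_{i\ge1}z_{t+1-i}32^{-i}=\frac{y_{t-1}+z_t}{32}\in[0,1/4].
\]
An audit has the variables $L$, $J$, $Y$ and $H_1,\dots,H_4$. They change as follows.
\begin{itemize}
\item If the die at time $t$ shows $\dS$, a new audit replaces the current one. It starts with
$L=J=0$ and $Y=y_{t-1}$, and each $H_i$ records a push of $\bot$.
\item If the die shows $\dC$ after $\dS$ or $\dC$, then $L$ increases by one, $Y$ becomes
$32Y-\hat z$, and $H_1$ records a push of $\hat z$. With the new values, the audit pays
$-2\mu^LY^2$.
\item Suppose that the die shows $\dR$ after $\dC$ and the edge leaves the initial vertex, or that
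it shows $\dR$ after $\dR$ and the edge continues the edge of the previous letter. Then $L$
increases by one and the edge is recorded in the appropriate $H_i$. Printing a bit $b$ replaces $J$
by $2J+b$. On a halting edge that belongs to the remainder $r$, the audit pays
\[
\mu^L2^{-r}\Bigl(1-(J-L)^2-\sum_{i=1}^4\|H_i-I\|_F^2\Bigr),
\]
where $\|\cdot\|_F$ is the Frobenius norm.
\item In all other cases the audit ends. No audit pays anything until the next $\dS$.
\end{itemize}
We let $\pay_t$ be the payment of the current audit plus $\kappa y_t^2$, where
$\kappa=2\sum_{n\ge1}\mu^n4^{-n-1}\in\Q$.

\emph{The registers.} There are two registers for $y_t$ and $y_t^2$. In addition, for each monomial
of degree at most two in $L,J,Y$ and the entries of the $H_i$, an \emph{audit register} holds
$\mu^L$ times this monomial. When an audit ends, the audit registers are set to zero. All payments
are linear in the registers.

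While an audit continues, its variables undergo affine maps from a finite set that depends neither
on the machine nor on $p$. The audit registers undergo $\mu$ times the induced linear maps. We
choose $p$ so large that these have norm at most $1/2$. The update of $(y_t,y_t^2)$ is affine, and
its linear part has norm less than $1/4$. At the start of an audit, the audit registers are affine
functions of $(y_{t-1},y_{t-1}^2)$. After scaling all audit registers by a small absolute constant,
every update matrix therefore has norm at most $1/2$. All matrices and vectors come from a finite
set that does not depend on $\theta$. Adding unused registers if necessary, we obtain a system of
absolute size $R$.

Finally, since $L(w)=\Omega(|w|^{1+1/q})$, we can choose $n_0$ so large that copying an accepted
word $w$ and presenting its computation, with the necessary loops and the halting edge, takes at
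most $L(w)$ steps. This choice also fixes $g$.

\emph{The total payment of an audit.} Write $w_n=z_{t-n}\dots z_{t-1}$. Let $I_t(\pi)$ indicate that
the die shows the pattern $\pi$ from time $t$ on, and define
\[
G_t=-2\sum_{n\ge1}\mu^ny_{t-1-n}^2\,I_t(\dS\dC^n)
+\sum_{n\ge n_0}\mu^{L(w_n)}2^{-r(w_n)}\,I_t\bigl(\dS\dC^n\dR^{L(w_n)-n}\bigr),
\]
again omitting undefined terms. We claim that an audit started at time $t$ pays at most $G_t$ in
total.

After $n$ copy steps we have $Y=Z+y_{t-1-n}$, where $Z$ is an integer. It vanishes exactly if the
copy symbols were $z_{t-1},\dots,z_{t-n}$. If $Z\ne0$, then $Y^2\ge y_{t-1-n}^2+1/2$. So a wrong copy
of length $n$ loses at least $\mu^n$ against the first sum in its last step, while the halting edge
pays at most $\mu^n$. Now suppose that the copy is correct. As $J$, $L$ and the $H_i$ are integral,
the halting edge pays a positive amount only if $J=L$ and all $H_i=I$. In that case the path is the
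accepting computation on $w_n$ and $L=L(w_n)$. The payment is then the corresponding term of the
second sum. This proves the claim.

An honest adversary attains $G_t$. It copies correctly. If the machine accepts $w_n$, it presents
the computation and uses the idle loop so as to take the halting edge when $L=L(w_n)$. Otherwise it
ends the audit with an edge that does not leave the initial vertex.

\emph{Expectations.} The coefficients and patterns in $G_t$ are determined by $\cF_{t-1}$. Replacing
the dice by fair ones, one at a time, shows that a pattern $\pi$ of length $L+1$ satisfies
\[
\bigl|\E(I_t(\pi)\mid\cF_{t-1})-4^{-L-1}\bigr|\le\sum_{i=0}^L\E(\delta_{t+i}\mid\cF_{t-1}).
\]
Together with \eqref{eq:weight}, this gives
\begin{equation}\label{eq:audit}
\Bigl|\E G_t-\E\Bigl(\varphi_{t-1}-2\sum_{n\ge1}\mu^n4^{-n-1}y_{t-1-n}^2\Bigr)\Bigr|
\le\sum_{i\ge0}\sum_{n\ge1}2\mu^{\max(n,i)}\,\E\delta_{t+i}.
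\end{equation}
The coefficients on the right add up to $4\mu/(1-\mu)^2\le1$. We sum \eqref{eq:audit} over $t\le T$.
The terms with $y^2$ cancel the payments $\kappa y_t^2$ up to $O(1)$. The audit registers contract
geometrically, so an audit that is running at time $T$ pays only $O(1)$ in absolute value
afterwards. Hence
\[
\E\sum_{t\le T}\pay_t\le\E\sum_{t\le T}\varphi_t+\E\sum_{t\le T}\delta_t+O(1),
\]
with equality up to $O(1)$ for a fair source with honest audits. Both claims now follow from
Lemma~\ref{lem:levels}.
\end{proof}

\subsection{Registers as Bets}
The cost function of a lag game sees only two letters, so it cannot keep registers. Instead, we let
the adversary quote a price for each register and let the player trade at these prices. The player
can always choose to hold the true register contents. The adversary can quote prices at which all
trades are equally good.

\begin{theorem}\label{thm:lag}
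There is an absolute constant $K\in\N$ such that for every admissible $\theta$ there is a lag game
with $|f|\le K$ and $\val-\theta\in\Q$.
\end{theorem}
\begin{proof}
Take the register system and the number $g$ of Lemma~\ref{lem:audit}, and let
$\Xi=\{-2R,2R\}^R$. The letters of the game are the pairs $(u,\xi)\in U\times\Xi$. A bet is a pair
$(\chi,S)$ with $\chi\colon U\to\Xi$ and $S\subseteq\Omega$. If $\omega$ is the $\Omega$-component
of $u$, the cost of this bet on the letters $(u,\xi)$, $(u',\xi')$ is
\begin{equation}\label{eq:cost}
\xi'\cdot B(u,u')+\chi(u)\cdot\bigl(\ell(u)+A(u,u')^{\top}\xi'-\xi\bigr)
+2\bigl(|S|/8-[\omega\in S]\bigr).
\end{equation}
This is bounded in terms of $R$. We show that $\val=g$.

Consider any random sequence of letters with its natural filtration. The function
$\chi_t(u)=A(u_{t-1},u)v_{t-1}+B(u_{t-1},u)$ is known at time $t-1$. Its values have $1$-norm at
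most $2R$, so it is a convex combination of functions from $U$ to $\Xi$. Since \eqref{eq:cost} is
affine in $\chi$, the best bet is at least as good as $\chi_t$. We have $\chi_t(u_t)=v_t$. With this
choice the first two terms of \eqref{eq:cost} add up to
\[
\pay_t+\xi_{t+1}\cdot v_{t+1}-\xi_t\cdot v_t .
\]
For the best $S$, the last term has conditional expectation $-2\delta_t$. Summing over $t$ and
using Lemma~\ref{lem:audit}(a) gives $\val\le g$.

For the converse, take the fair sequence $(u_t)$ of Lemma~\ref{lem:audit}(b). The equations
\[
\pi_t=\ell(u_t)+A(u_t,u_{t+1})^{\top}\pi_{t+1}
\]
have a solution, given by a convergent series, with $\|\pi_t\|_\infty\le2R$. Using fresh randomness,
we draw $\xi_t\in\Xi$ from a distribution that depends only on $u_1,\dots,u_t$ and has mean
$\E(\pi_t\mid u_1,\dots,u_t)$. Given $u_1,\dots,u_t$, the prices $\xi_1,\dots,\xi_t$ are independent
of the later letters $u_{t+1},u_{t+2},\dots$. So the source remains fair, and
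\[
\E\bigl(\ell(u_t)+A(u_t,u_{t+1})^{\top}\xi_{t+1}-\xi_t\ \bigm|\
u_1,\dots,u_t,\xi_1,\dots,\xi_{t-1}\bigr)=0 .
\]
Hence all bets have the same conditional expected cost. Evaluating it with $\chi_t$ shows that the
first $T$ bets cost $\E\sum_{t\le T}\pay_t+O(1)\ge gT-O(1)$ in expectation.
\end{proof}

\section{Service Systems}\label{sec:service}
We now let the online algorithm play a lag game. Its position stores its pending bets. The cost of a
bet becomes the distance that it has to travel after a wrong guess of a random bit. The offline
algorithm knows the bits and never pays this cost.

\begin{lemma}\label{lem:service}
For all $c>1$ and all integers $K\ge1$ there is $\eta_0>0$ with the following property. Let
$0<\eta\le\eta_0$ be rational, and suppose that a lag game with $|f|\le K$ satisfies
$c-\eta\cdot\val\in\Q$. Then there is a service system with ratio $c$, and it has a $c$-competitive
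algorithm.
\end{lemma}
\begin{proof}
We first make hindsight valuable. We add a tag from $\{1,\dots,11\}$ to each letter and to each bet,
and call the enlarged sets $U$ and $X$. Let
\[
f'(x,u,u')=f(x,u,u')-11K\cdot[\,x\text{ and }u\text{ have the same tag}\,],
\qquad g=\val-K\in[-2K,0].
\]
Then $-12K\le f'\le K$, and for any two known letters some bet costs at most $-10K$. With uniformly
random tags, the strategy of Lemma~\ref{lem:strategy} pays at most $Tg+2K$ in expectation for $T$
bets. With uniformly random tags on the letters, the adversary forces an average cost arbitrarily
close to $g$. So the new game has value $g$. The number $c_0=c-\eta g$ is rational.

\emph{The system.} Let $r=\lfloor c\rfloor$. A \emph{cluster} is a triple
$Q=(i,u,u')\in\mathbb Z_3\times U\times U$, and a \emph{label} is a triple
$\lambda=(x,x',x'')\in X^3$. The points are the triples $(Q,\lambda,s)$ with $s\in\{0,1\}^r$. For
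each cluster $Q$ and each binary word of length at most $r$ there is one request. It consists of all
points of $Q$ for which $s$ begins with this word.

We say that the cluster $(i,u,u')$ \emph{precedes} the clusters $(i+1,u',u'')$. No two clusters
precede each other. The distances between distinct points are as follows.
\begin{itemize}
\item Points with the same cluster $Q=(i,u,u')$ and the same label $\lambda=(x,x',x'')$ have
distance
\[
\beta(Q,\lambda)=\frac2r\bigl(c_0-1+\eta f'(x,u,u')\bigr).
\]
\item Points with the same cluster and different labels have distance $2$.
\item Suppose that $Q$ precedes $Q'$. A point of $Q$ with label $(x,x',x'')$ has distance $1$ from
the points of $Q'$ whose label begins with $x',x''$, and distance $2$ from the other points of $Q'$.
\item All remaining distances are $1$.
\end{itemize}
Every $\beta(Q,\lambda)$ is within $24K\eta$ of $2(c-1)/r\in(0,2)$, and $(r+1)/2<c$. Let
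$\beta_-$ and $\beta_+$ be the smallest and the largest of these values. We can thus choose
$\eta_0$, depending only on $c$ and $K$, such that
\begin{equation}\label{eq:eta}
\beta_->0,\qquad \frac{r+1}2\,\beta_+\le c\,\beta_-,\qquad 26K\eta\le\min(1,2-\beta_+).
\end{equation}
Group the points by cluster and label. Each group is a uniform metric with distance less than $2$.
The distance between points of different groups is $1$ or $2$ and depends only on the groups. Hence
we have defined a rational metric.

\emph{Upper bound.} Any two requests are nested or disjoint. We split an arbitrary request sequence
into \emph{phases}. The \emph{current set} is the smallest request of the current phase so far, and
a request that is disjoint from it starts a new phase. Between the request of the last current set
of a phase and the start of the next phase, the offline algorithm has to move. It pays at least $1$
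if the cluster changes and at least $\beta_-$ otherwise. These moves take place in disjoint time
intervals.

A \emph{visit} is a maximal run of requests in one cluster. The online algorithm chooses a label
$\lambda$ at the start of a visit and keeps it. It keeps $s$ uniformly distributed over the strings
that the current set allows, and draws a new string only if its string is excluded. If the prescribed
prefix grows by $k$ bits, this costs $(1-2^{-k})\beta\le k\beta/2$ in expectation, where
$\beta=\beta(Q,\lambda)$. A phase that is not the first of its visit starts with a nonempty prefix.
It therefore costs at most $\beta+(r-1)\beta/2\le c\beta_-$, which is covered by the offline cost.
The labels will be chosen so that each change of cluster costs $1$. Given the label, the first phase
of a visit then costs at most
\[
1+r\beta/2=c_0+\eta f'(x,u,u')
\]
in expectation, apart from the very first move. We call $f'(x,u,u')$ the \emph{price} of the visit.
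It remains to show that the expected average price is at most $g$.

Split the visits into maximal \emph{chains} in which each cluster precedes the next. In a chain of
$T$ visits, the $t$th cluster carries letters $(u_t,u_{t+1})$, and we use the label
$(x_t,x_{t+1},x_{t+2})$. Entering the first cluster at cost $1$ may prescribe $x_2$ and $x_3$,
namely if this cluster precedes the one just left. It never prescribes $x_1$. We choose $x_1$ so
that its price is at most $-10K$. The bet $x_{t+2}$ is needed only when $u_{t+1}$ is known. So we
can choose $x_4,x_5,\dots$ by a fresh run of the player's strategy on $u_4,u_5,\dots$. For $T\ge3$,
the expected total price of the chain is at most
\[
-10K+2K+(T-3)g+2K\le Tg,
\]
because $g\ge-2K$. For $T\le2$ it is at most $-9K\le Tg$. Since $c_0+\eta g=c$, the algorithm is
$c$-competitive.

\emph{Lower bound.} Take any random sequence $u_1,u_2,\dots$ of letters. Visit $t$ goes to the
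cluster $Q_t=(t\bmod3,u_t,u_{t+1})$. It draws an independent uniform string in $\{0,1\}^r$ and
requests its prefixes of length $0,1,\dots,r$. The offline algorithm uses a constant label
$(x,x,x)$ and moves directly to the right string. It pays at most $T+1$ for $T$ visits.

Consider any online algorithm. A \emph{fault} is a change of label within a visit, or a move of
cost $2$ at the start of a visit $t\ge2$. Each of the last $r$ requests of a visit excludes the
algorithm's point with probability $1/2$, independently of the past. If this happens while the label
is $\lambda$, the algorithm pays at least $\beta(Q_t,\lambda)$. By \eqref{eq:eta}, a fault costs at
least $26K\eta$ in addition to these amounts and to the unit cost of entering the cluster. The
expected cost of visit $t\ge2$ is therefore at least the expectation of
\[
1+\sum_{k=1}^r\beta(Q_t,\lambda_{t,k})/2+26K\eta\cdot(\text{number of faults in visit }t),
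\]
where $\lambda_{t,k}$ is the label just before the prefix of length $k$ is requested.

For $t\ge3$, let $x_t$ be the third entry of the label at the end of visit $t-2$. It depends only on
$u_1,\dots,u_{t-1}$ and on randomness that is independent of the letters, so it is a valid bet. If
there is no fault in the visits $t-1$ and $t$, every $\lambda_{t,k}$ begins with $x_t$. The first
two terms above then add up to $c_0+\eta f'(x_t,u_t,u_{t+1})$. Otherwise they fall short of this
amount by at most $13K\eta$. Each fault affects at most two visits, so the fault term makes up for
the shortfall. The expected cost of $T$ visits is thus at least
\[
\sum_{t=3}^T\bigl(c_0+\eta\,\E f'(x_t,u_t,u_{t+1})\bigr).
\]
By the definition of the value, no algorithm has a competitive ratio below $c_0+\eta g=c$.
\end{proof}

We can now combine the two constructions.

\begin{theorem}\label{thm:main}
Let $c\ge1$ be a real number that is computable in time $2^{O(m^\gamma)}$ for some $\gamma<1/2$, or
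in space $O(m^\gamma)$ for some $\gamma<1$. Then there is a metrical service system with finitely
many points, integer distances and a finite family of requests whose randomized competitive ratio
is exactly $c$. The ratio is attained by an online algorithm.
\end{theorem}
\begin{proof}
For $c=1$ take a single point. Otherwise let $K$ be the constant of Theorem~\ref{thm:lag}, and let
$\eta\le\eta_0$ be a power of two, with $\eta_0$ from Lemma~\ref{lem:service}. Theorem~\ref{thm:lag}
for $\theta=c/\eta$ gives a lag game with $|f|\le K$ and $c-\eta\cdot\val\in\Q$. We apply
Lemma~\ref{lem:service} and scale the distances to integers.
\end{proof}

\section{Algorithms}\label{sec:alg}
Some assumption on the complexity of $c$ is necessary in Theorem~\ref{thm:main}. The linear program
of~\cite{Mom13} has size at least exponential in $1/\varepsilon$. To obtain a bound that is
comparable to Theorem~\ref{thm:main}, we discretize the distribution of the algorithm and solve a
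game on work functions instead.

\begin{theorem}\label{thm:scheme}
Fix a task system with ratio $c$. Given $\varepsilon>0$, one can compute in time polynomial in
$1/\varepsilon$ a number $c'\in[c,c+\varepsilon]$ and a $c'$-competitive randomized online
algorithm. In particular, $c$ is computable in time $2^{O(m)}$.
\end{theorem}
\begin{proof}
Let the metric have $n\ge2$ points and diameter $D$. The work function starts as the distance from
the initial point. A task $\tau$ changes it from $w$ to
$s\mapsto\min_z(w(z)+\tau(z)+d(z,s))$. It is integral and $1$-Lipschitz, it never decreases, and its
minimum is $\opt$. Call $\tau$ \emph{idle} at $w$ if it leaves $w$ unchanged. A request sequence
contains at most $n(\opt+D)$ requests that are not idle. Let $Z(w)$ be the set of points at which
all idle tasks vanish. It contains the minimizers of $w$.

For an integer $G\ge2$, a \emph{grid algorithm} keeps a distribution on $Z(w)$ whose probabilities
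are multiples of $1/G$. It serves idle requests without moving, at no cost. On any other request
$\tau$ it chooses a new distribution. It realizes the change by an optimal transport for the cost
$d_\tau(s,s')=\min_z(d(s,z)+\tau(z)+d(z,s'))$. The move from $z$ to $s'$ can be postponed until the
next request, so this is an online algorithm. Its expected step costs are multiples of $1/G$.

Let $\mathcal A$ be a $(c+1/G)$-competitive algorithm. We pass each non-idle request to
$\mathcal A$. After it, we pass rounds that consist of all tasks that are now idle, until the
probability that $\mathcal A$ is outside $Z(w)$ is at most $1/G$. This happens eventually, because a
round that begins outside $Z(w)$ costs at least one, while $\opt$ does not change. The number of
rounds does not depend on the random choices of $\mathcal A$. We then round the distribution of
$\mathcal A$ to a grid distribution on $Z(w)$ at total variation distance at most $(n+1)/G$. As
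$d_\tau$ is $1$-Lipschitz in each argument, rounding adds at most $2D(n+1)/G$ per non-idle request.
Hence some grid algorithm is $(c+O(1/G))$-competitive.

Let $c'\ge1$ be a multiple of $1/G$. Consider the game whose positions are pairs of a normalized
work function $w-\min w$ and a grid distribution on $Z(w)$. There are $O(G^n)$ of them. The
adversary either passes, with weight zero, or chooses a non-idle task. In the latter case the
algorithm chooses the next distribution, and the weight is its cost minus $c'$ times the increase of
$\min w$. Mean payoff games have optimal positional strategies~\cite{EM79}. Their values and such
strategies can be computed in time polynomial in the size of the game and the largest absolute
integer weight~\cite{ZP96}. For bounded $c'$, our weights become integers of size $O(G)$ when
multiplied by $G$.

If a $c'$-competitive grid algorithm exists, the value at the initial position is at most zero.
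Conversely, if the value is at most zero, an optimal positional strategy allows no reachable cycle
of positive weight, and so it is $c'$-competitive. We return the least $c'$ for which this is the
case. It satisfies $c\le c'\le c+O(1/G)$, and a suitable $G=O(1/\varepsilon)$ proves the claim.
\end{proof}

\begin{corollary}\label{cor:digits}
For a sequence $a_1,a_2,\dots$ of bits, the following are equivalent.
\begin{enumerate}
\item[(i)] The bit $a_i$ can be computed in time $2^{O(i^k)}$ for some integer $k\ge1$.
\item[(ii)] For some integer $p\ge1$, the number $1+\sum_ia_i4^{-i^p}$ is the ratio of a service
system.
\item[(iii)] For some integer $p\ge1$, this number is the ratio of a task system.
\end{enumerate}
\end{corollary}
\begin{proof}
If (i) holds and $p=3k$, the number is computable in time $2^{O(m^{1/3})}$, and
Theorem~\ref{thm:main} gives (ii). Clearly (ii) implies (iii). The terms after the $i$th add up to
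at most $4^{-i^p}/3$, so an approximation within $4^{-i^p}/4$ determines $a_1,\dots,a_i$. Hence
Theorem~\ref{thm:scheme} shows that (iii) implies (i).
\end{proof}

\begin{corollary}\label{cor:lower}
For every $\gamma\in(0,1/2)$ there is a fixed service system whose ratio no deterministic algorithm
approximates within $\varepsilon$ in time $2^{O(\log^\gamma(1/\varepsilon))}$.
\end{corollary}
\begin{proof}
Choose a rational $\gamma'\in(\gamma,1/2)$. By the time hierarchy theorem for unary inputs, some
sequence of bits $a_i$ is computable in time $2^{O(i^{\gamma'})}$ but not in time $2^{O(i^\gamma)}$.
Apply Theorem~\ref{thm:main} to $c=1+\sum_ia_i4^{-i}$. An approximation of $c$ within $4^{-i-1}$
determines $a_i$.
\end{proof}

\section{Generalization}\label{sec:general}
The main theorem carries over to two other descriptions of finite online problems. The first is the
class of task systems with finite costs, to which the scheme of~\cite{Mom13} was extended. The
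second is a server problem.

\begin{observation}
Theorem~\ref{thm:main} also holds for task systems in which all processing costs are finite
integers. It holds as well for $k$ servers on $k+1$ points, with $k$ depending on $c$, if each
request is a set from a prescribed family and all its points have to be covered simultaneously.
\end{observation}
\begin{proof}
Replace the cost $\infty$ by twice the diameter. An online or offline algorithm that pays this cost
can instead move into the request and back, so the ratio does not change. For the second claim, the
token is the uncovered point, and each request is replaced by its complement.
\end{proof}

In particular, each of these models contains a system with ratio $\pi$. For such a system, no finite
linear program with rational coefficients has the ratio as its optimum, whatever horizon it uses.

Two questions remain open. The first is whether the exponents $m^\gamma$, $\gamma<1/2$, and $m$ in
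the time bounds of Theorems~\ref{thm:main} and~\ref{thm:scheme} can be made to meet. The bound $1/2$
comes only from the space of the verifier in Lemma~\ref{lem:verifier}. The second concerns the
$k$-server problem in which every single point may be requested. Theorem~\ref{thm:scheme} applies to
it in each fixed finite integer metric. Our proof of Theorem~\ref{thm:main} does not, because
Lemma~\ref{lem:service} needs requests that cannot distinguish between labels. We do not know
whether its ratio in such a metric can be irrational.

\end{document}
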